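# Lowest-Digit-First Construction of Finite-State Estimators and Its Application to Sample–Memory Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a machine with $S$ memory states learn a distribution on $d+1$ letters from $n$ samples? For a coin and unlimited samples, Leighton and Rivest showed that time-invariant machines have minimax squared error $\Theta(1/S)$, although $S$ output values would allow error $O(1/S^2)$. This leaves open what happens with finitely many samples, with larger alphabets, and with machines that may consult a clock.

We answer these questions with estimators that determine the least significant digit of the parameter first. With a clock, the minimax risk is $\Theta(1/n+S^{-2/d})$ for every fixed $d$. Without a clock, it is $\Theta(1/n+1/S)$ for $d=1$ and $\Theta(1/n+(\log S/S)^{2/d})$ for $d\ge3$. Deterministic machines attain all these rates. For $d=2$ without a clock, our bounds differ by one factor of $\log S$. Thus the polynomial loss of memory known for coins occurs for no larger alphabet. As an application, we show that a regular $d$-parameter model has an asymptotically efficient one-pass estimator with a clock and $S_n$ states if and only if $S_n/n^{d/2}\to\infty$.

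**Keywords:** Finite-memory estimation · Branching program · Sample–memory trade-off · Minimax risk.

## 1 Introduction

A learner that reads its data once needs memory both to hold its answer and to compute it. An estimate of $d$ parameters to accuracy $\varepsilon$ must be able to take $\Omega(\varepsilon^{-d})$ values. It is natural to ask how many more states the computation requires, and whether saving states costs samples.

The classical case is the bias of a coin. Counting heads uses $O(\varepsilon^{-2})$ samples and $O(\varepsilon^{-2})$ states, the square of what the answer needs. Leighton and Rivest [11] proved that this square is unavoidable for time-invariant machines, even with unlimited samples. Berg, Ordentlich and Shayevitz [1] matched their bound deterministically, again in the limit of many samples. The survey [2] formulates the general problem of finding the *sample–memory curve*, that is, the pairs $(n,S)$ at which a given risk is achievable. Its authors knew of no nontrivial task for which the curve had been completely determined.

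We determine this curve up to constant factors for learning a distribution on a fixed alphabet, both with and without a clock. The one exception is the three-letter alphabet without a clock, where a logarithmic gap remains. Table 1 lists the results. There are three main findings.

1. With a clock, a constant times the number of states needed to hold the answer suffices, at the optimal sample size. For a coin, this is $O(\sqrt n)$ states in place of $n+1$.
2. Without a clock, a deterministic machine estimates a coin with the optimal numbers of states and samples simultaneously.
3. For $d\ge3$, having no clock costs exactly a factor $\Theta(\log(1/\varepsilon))$ in states. In comparison, running coin estimators on all coordinates in parallel uses $\varepsilon^{-2d}$ states, and running them in succession uses about $\varepsilon^{-(d+1)}$.

**Table 1.** Resources for squared error $O(\varepsilon^2)$. The symbol $\Theta$ marks a bound that is optimal in its model, even among randomized machines.

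| Method | $d$ | Machine | States | Samples |
|---|---|---|---|---|
| Counting | $1$ | clocked, deterministic | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| [11, 13] | $1$ | clock-free, randomized | $\Theta(\varepsilon^{-2})$ | stated for $n\to\infty$ |
| [1] | $1$ | clock-free, deterministic | $\Theta(\varepsilon^{-2})$ | stated for $n\to\infty$ |
| Ours | any | clocked, deterministic | $\Theta(\varepsilon^{-d})$ | $\Theta(\varepsilon^{-2})$ |
| Ours | $1$ | clock-free, deterministic | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| Ours | $2$ | clock-free, randomized | $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$, $\Omega(\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |
| Ours | $\ge3$ | clock-free, deterministic | $\Theta(\varepsilon^{-d}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |

Section 2 defines the models. Section 3 gives the basic algorithm and the clocked result. Sections 4 and 5 give the clock-free upper and lower bounds. Section 6 treats regular parametric models, and Section 7 concludes. The proofs are in the Appendix.

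**Related work.** Inference with finitely many states goes back to Cover [4] and to Hellman and Cover [6]. Roberts and Tooley [12] and Wagner [14] studied estimation with a clock. Wagner showed that finitely many states reach any fixed accuracy in the limit. Samaniego [13] introduced the standard clock-free coin estimator, and Jain and Tyagi [9] studied the reason for its quadratic loss of memory. The deterministic machine of [1] is assembled from threshold tests, as is our coin machine, but its tests wait for long runs of equal bits. We know of no earlier determination of the clock-free risk for $d\ge2$, even as $n\to\infty$. Braverman, Garg and Zamir [3] study the memory needed to distinguish two given biases. Hayashi and Tan [5] compress a sample to about $\frac d2\log_2 n$ bits while preserving approximate sufficiency, but their encoder sees the whole sample.

Several of our tools have known sources. Recovering a number from noisy residues at doubling scales is the principle of Kitaev's phase estimation [10]. Spending linearly more repetitions at coarser scales appears in [7]. Our lower bound uses the Markov chain tree theorem, as [11] does, and extends the Hellman–Cover principle that a small set of states can create only a small likelihood ratio. Section 6 uses Le Cam's device of localizing with a pilot estimate.

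## 2 Preliminaries

### 2.1 Finite-State Estimators

**Definition 1 (Machine).** An *$S$-state machine* has at most $S$ states, a start state $s_0$, and an output map $g$ from states to $\mathbb R^d$. On reading the sample $X_t$, it moves to
$$s_t=f_t(s_{t-1},X_t,\omega_t),$$
where the $\omega_t$ are i.i.d. random seeds independent of the data. It is *deterministic* if it ignores the seeds. A general machine is called *clocked*. It is *clock-free* if $f_t$ does not depend on $t$.

A clocked machine is a read-once branching program of width $S$.

### 2.2 Minimax Risk with and without a Clock

Until Section 6, the samples are i.i.d. letters in $\{0,\dots,d\}$. Letter $i$ has probability $\theta_i$, and the parameter is $\theta=(\theta_1,\dots,\theta_d)$. Norms are Euclidean, $S\ge2$, and implicit constants depend only on $d$.

**Definition 2 (Risk).** Let
$$R^{\rm cl}_d(n,S)=\inf_{\text{clocked}}\ \sup_\theta\ \mathbb E\|g(s_n)-\theta\|^2,\qquad
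R^{\rm fr}_d(n,S)=\inf_{\text{clock-free}}\ \sup_\theta\ \sup_{t\ge n}\ \mathbb E\|g(s_t)-\theta\|^2,$$
where the infima range over $S$-state machines.

The second definition is the one in [2]. Both risks obey two elementary bounds.

**Proposition 1.** *Both risks are $\Omega(1/n+S^{-2/d})$.*

We use two published results, both of which appear in [11].

* **The Leighton–Rivest bound.** There is $c>0$ such that every clock-free $S$-state machine for a coin has long-run average squared error at least $c/S$ for some bias. Hence $R_1^{\rm fr}(n,S)\ge c/S$.
* **The Markov chain tree theorem.** In a finite irreducible Markov chain, the stationary probability of $u$ is proportional to the total weight of the spanning trees directed toward $u$. The weight of a tree is the product of the transition probabilities on its edges.

We also use a standard tail bound. Suppose that a hitting time $T$ of a Markov chain has expectation at most $\tau$ from every state, where $\tau\ge1$. Markov's inequality, applied to successive blocks of $\lceil2\tau\rceil$ steps, gives
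$$\Pr(T>t)\le 2\cdot2^{-t/(3\tau)}.\tag{1}$$

### 2.3 Overview of our method

A fine digit of $\theta$ needs much working memory, and a coarse digit needs little. Estimating the coarse digits first therefore leaves the most expensive work for the moment when the memory is nearly full. We reverse the order. The machine learns $\theta$ modulo a small number and then doubles the modulus repeatedly. The working memory shrinks as the stored part of the answer grows.

With a clock, each possible stored value gets its own time slot, so all values share one working area. Without a clock, each value needs its own copy. At level $j$ there are about $2^{jd}$ values, and each copy has about $(j+1)4^{-j}\varepsilon^{-2}$ states. The product decreases geometrically for $d=1$ and increases geometrically for $d\ge3$. This explains the three clock-free regimes in Table 1.

## 3 Unwrapping

### 3.1 Problem Setting

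Let $\mu\in[0,1]$ be the mean of a stream of i.i.d. bits. Fix integers $0\le b\le J$, and put
$$\varepsilon=2^{-J},\qquad h_j=2^j\varepsilon .$$

**Definition 3 (Probe).** A *level-$j$ probe* is a random variable $\Phi_j\in[0,1]$ with
$$\Pr(|\Phi_j-\mu|>h_j/8)\le16^{-j}.$$

The *counting probe* is the average of $m_j=128(j+1)h_j^{-2}$ fresh bits. By Hoeffding's inequality, its failure probability is at most $2e^{-4(j+1)}\le16^{-j}$. Its residue modulo $h_{j+1}$ is determined by the number of ones modulo the integer
$$M_j=m_jh_{j+1}=256(j+1)/h_j .$$

### 3.2 Our Unwrapping Algorithm

> **Algorithm 1 (Unwrap).**
> **Input:** a point $Z_b\in\varepsilon\mathbb Z$.
> 1. For $j=b,\dots,J$, obtain a level-$j$ probe $\Phi_j$. Let $Z_{j+1}$ be the point of $Z_j+h_j\mathbb Z$ nearest to $\Phi_j$, with ties broken upward.
> 2. **Output** $\hat\mu$, the point of $[0,1]$ nearest to $Z_{J+1}$.

The machine stores only $Z_j\bmod h_j$, which has $2^j$ possible values. This residue determines the set $Z_j+h_j\mathbb Z$. Shifting $\Phi_j$ by a multiple of $h_{j+1}$ shifts $Z_{j+1}$ by the same amount. Therefore
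$$Z_{j+1}\bmod h_{j+1}\quad\text{is a function of}\quad Z_j\bmod h_j\ \text{ and }\ \Phi_j\bmod h_{j+1}.\tag{2}$$
At the end, $Z_{J+1}\in(-\frac12,\frac32]$, so its residue modulo $h_{J+1}=2$ determines the output.

A clocked machine carries out one level as follows. It has *parked* states $0,\dots,2^{j+1}-1$ and $M_j$ separate *counter* states.

> **Algorithm 2 (Level $j$ with a clock).**
> **Input:** the parked state $(Z_j/\varepsilon)\bmod 2^j$.
> For $r=0,\dots,2^j-1$, reserve a slot of $m_j$ samples.
> 1. If the machine is not parked in $r$ when the slot begins, it ignores the slot.
> 2. Otherwise, it forgets $r$ and counts the ones in the slot modulo $M_j$. At the last sample it recovers $r$ from the clock and uses (2) to park in $(Z_{j+1}/\varepsilon)\bmod2^{j+1}$.

### 3.3 Analyses

A failed probe causes an error only at its own scale.

**Lemma 1.** *Algorithm 1 has the following properties.*

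*(a) If $b=0$, then $\mathbb E(\hat\mu-\mu)^2\le3\varepsilon^2$ for every $Z_0$.*

*(b) For every $b$, we have $\Pr(Z_{J+1}\ne Z_b)\le\Pr(|Z_b-\mu|>h_b/4)+2\cdot16^{-b}$.*

The number of slots doubles at each level, but their length falls by almost a factor of four.

**Lemma 2.** *Given $Z_b\bmod h_b$, a deterministic clocked machine executes Algorithm 1 with at most $258/\varepsilon$ states and at most $256(b+2)2^{-b}\varepsilon^{-2}$ samples.*

These lemmas give our first main theorem.

**Theorem 3.** *For every $d\ge1$,*
$$R_d^{\rm cl}(n,S)=\Theta\!\left(\frac1n+S^{-2/d}\right).$$
*A deterministic machine attains the upper bound.*

## 4 Clock-Free Construction

We first compare $\mu$ with a threshold $p$. A random walk with increments $X_t-p$ would do this, but it visits too many values. We let the step size depend on the position and choose it so that the walk stays in a small set. The drift is still exactly zero when $\mu=p$.

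**Lemma 4 (Comparator).** *Let $0<\Delta\le\min(p,1-p)$ and $L\ge1$. There is a deterministic clock-free machine with $O(L/\Delta)$ states that halts with the answer "up" or "down" and has the following properties.*

*(a) Call "down" an error if $\mu\ge p+\Delta$, and call "up" an error if $\mu\le p-\Delta$. The probability of an error is at most $2e^{-L}$.*

*(b) For every $\mu\in[0,1]$ and from every state, the expected time to halt is $O(L^2/\Delta^2)$.*

We combine comparators into a search with overlapping intervals.

> **Algorithm 3 (Search).**
> **Input:** an integer $k\ge1$ and a number $L\ge0$.
> Set $c_0=0$. For $l=0,\dots,k-1$, use comparators with parameters $\Delta=2^{-l-2}$ and $L_l=L+2(k-l)$.
> 1. If $c_l<1$ and the comparator at $c_l+\Delta$ says "up", set $c_{l+1}=c_l+2\Delta$.
> 2. Otherwise, if $c_l>0$ and the comparator at $c_l-\Delta$ says "down", set $c_{l+1}=c_l-2\Delta$.
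> 3. Otherwise, set $c_{l+1}=c_l$.
>
> **Output** $c_k$.

**Lemma 5.** *Algorithm 3 is a deterministic clock-free machine with $O((L+1)4^k)$ states. If no comparator errs before round $l$, then $|c_l-\mu|\le2^{-l}$. In particular,*
$$\Pr(|c_k-\mu|>2^{-k})\le e^{-L}.$$
*From every state, the expected time until round $l$ is complete is $O(L_l^24^l)$.*

For a coin, the search is already optimal. For larger alphabets, we use it to supply the probes of Algorithm 1.

**Theorem 6.** *For every $\varepsilon\in(0,\frac12]$, there is a clock-free machine whose risk is $O(\varepsilon^2)$ for all $\theta$ and at all times $t\ge C\varepsilon^{-2}$, where $C$ depends only on $d$. Its number of states is*
$$O(\varepsilon^{-2})\ \ (d=1),\qquad O\!\left(\varepsilon^{-2}\log^2\tfrac1\varepsilon\right)\ \ (d=2),\qquad O\!\left(\varepsilon^{-d}\log\tfrac1\varepsilon\right)\ \ (d\ge3).$$
*The machine is deterministic when $d\ne2$.*

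## 5 Clock-Free Lower Bound

We now show that the logarithm for $d\ge3$ is necessary. Under $\theta$, a clock-free machine is a Markov chain with transition matrix $A_\theta=\sum_{x=0}^d\theta_xA^{(x)}$, where the $A^{(x)}$ are fixed stochastic matrices. Let $\nu$ be its initial distribution. For $\beta\in(0,1)$, define the discounted occupation measure
$$\pi_\theta=(1-\beta)\sum_{t\ge0}\beta^t\nu A_\theta^t .$$
We restrict $\theta$ to the cube $Q=[\frac1{4d},\frac1{2d}]^d$.

The next lemma says that, as a function of $\theta$, the occupation of a small set of states resembles a fixed mixture of the occupations of the other states.

**Lemma 7.** *Let $V\subseteq U$ be sets of states, let $z\in Q$, and put $\lambda=4d(2|U|+1)$. There are constants $a,a_s\ge0$ such that $F(\theta)=a+\sum_{s\notin U}a_s\pi_\theta(s)$ satisfies*
$$e^{-\lambda\|\theta-z\|}F(\theta)\le\pi_\theta(V)\le e^{\lambda\|\theta-z\|}F(\theta)\qquad\text{for all }\theta\in Q.$$

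We divide $Q$ into cells of side about $\varepsilon$. Lemma 7 implies that at least half of the cells need $\Omega(\log\frac1\varepsilon)$ states devoted to them, while each state is devoted to only $O(1)$ cells.

**Theorem 8.** *There are $c,\varepsilon_0>0$, depending only on $d$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. If a clock-free $S$-state machine has risk at most $\varepsilon^2/2$ for all $\theta$ and all $t\ge n$, for some $n$, then*
$$S\ge c\,\varepsilon^{-d}\ln(1/\varepsilon).$$

**Corollary 1.** *The clock-free minimax risks satisfy*
$$R_1^{\rm fr}(n,S)=\Theta\!\left(\frac1n+\frac1S\right),\qquad R_d^{\rm fr}(n,S)=\Theta\!\left(\frac1n+\Big(\frac{\log S}{S}\Big)^{2/d}\right)\quad(d\ge3),$$
*and*
$$\Omega\!\left(\frac1n+\frac{\log S}S\right)\le R_2^{\rm fr}(n,S)\le O\!\left(\frac1n+\frac{\log^2S}S\right).$$

## 6 Application to Efficient Estimation

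If Algorithm 1 starts at a higher level, it uses only a small fraction of the samples. All the other samples can go into a single modular sum, and the machine then nearly reproduces the sample mean.

**Lemma 9.** *For every $\eta>0$, there is $C_\eta$ such that the following holds for all sufficiently large $n$. A clocked machine with at most $C_\eta\sqrt n$ states reads i.i.d. variables $Y_1,\dots,Y_n\in[0,1]$ and outputs $\hat\mu$. For every law of $Y_1$, the output and the sample mean $\bar Y_n$ satisfy*
$$\Pr\big(|\hat\mu-\bar Y_n|>\eta/\sqrt n\big)\le\eta .$$

**Definition 4 (Regular model).** Let $\Theta\subset\mathbb R^d$ be compact with positive volume. A family of densities $p_\theta$ is *regular* on $\Theta$ if distinct points of $\Theta$ give distinct distributions and the following hold on an open neighborhood of $\Theta$:

* the map $\theta\mapsto r_\theta=\sqrt{p_\theta}\in L^2$ is continuously Fréchet differentiable;
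* the Fisher information $I_\theta=4\int\dot r_\theta\dot r_\theta^{\top}$ is nonsingular.

The model need not have a finite-dimensional sufficient statistic.

**Theorem 10.** *For a regular model and positive integers $S_n$, the following are equivalent.*

*(i) There are clocked $S_n$-state machines, each reading $n$ samples, whose outputs satisfy $\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,I_\theta^{-1})$ for every $\theta\in\Theta$.*

*(ii) $S_n/n^{d/2}\to\infty$.*

Thus efficient one-pass estimation needs exactly $\frac d2\log_2n+\omega(1)$ bits of memory in addition to the clock.

## 7 Conclusion

Determining the digits of a parameter from fine to coarse gives the sample–memory curve for learning a distribution on a fixed alphabet. With a clock, the number of states needed to hold the answer suffices up to a constant factor. Without a clock, that number is squared for a coin, but is multiplied only by a logarithm for four or more letters. We have not closed the gap for clock-free machines on three letters. There the number of states lies between $\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$, up to constants.

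## 8 Appendix

### 8.1 Proof of Proposition 1

Setting $\theta_2=\dots=\theta_d=0$ gives a coin. Its minimax risk without a memory limit is $1/(4(1+\sqrt n)^2)$ [8]. For the second term, a comparison of volumes shows that some parameter is at distance $\Omega(S^{-1/d})$ from all $S$ outputs. ∎

### 8.2 Proof of Lemma 1

Call level $j$ *good* if $|\Phi_j-\mu|\le h_j/8$, and *bad* otherwise. A good level has two properties.

* Whatever $Z_j$ is, $|Z_{j+1}-\mu|\le\frac12h_j+\frac18h_j=\frac5{16}h_{j+1}$.
* If $|Z_j-\mu|\le\frac5{16}h_j$, then $|Z_j-\Phi_j|\le\frac7{16}h_j<\frac12h_j$, so $Z_{j+1}=Z_j$.

The second property and a union bound give (b).

For (a), the two properties show that if all levels from $i$ to $J$ are good, where $i\le J$, then $|\hat\mu-\mu|\le\frac58h_i$. Hence the error is at most $\frac58\varepsilon$ if no level is bad. It is at most $\frac54h_j$ if $j$ is the last bad level; for $j=J$ this holds because $h_J=1$. Therefore
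$$\mathbb E(\hat\mu-\mu)^2\le\tfrac{25}{64}\varepsilon^2+\tfrac{25}{16}\sum_{j\ge0}16^{-j}4^j\varepsilon^2\le3\varepsilon^2.\qquad∎$$

### 8.3 Proof of Lemma 2

Run Algorithm 2 for $j=b,\dots,J$. A machine activated in slot $r$ parks in $r$ or $r+2^j$. Neither state has a later slot in that level, so the machine is activated exactly once per level. Its slot is determined before the level begins. The bits it counts are therefore fresh, and their average is a counting probe.

At level $j$, the number of states is $2^{j+1}+M_j\le2/\varepsilon+256/\varepsilon$, since $(j+1)2^{-j}\le1$. The number of samples is
$$\sum_{j=b}^J2^jm_j\le128\varepsilon^{-2}\sum_{j\ge b}(j+1)2^{-j}=256(b+2)2^{-b}\varepsilon^{-2}.\qquad∎$$

### 8.4 Proof of Theorem 3

The lower bound is Proposition 1. For the upper bound, take the largest $J\ge0$ such that $\varepsilon=2^{-J}$ satisfies $512\varepsilon^{-2}\le n$ and $(258/\varepsilon)^d\le S$. If there is no such $J$, the claimed rate is $\Omega(1)$ and a constant output attains it.

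Run $d$ copies of the machine of Lemma 2 in parallel, with $b=0$ and $Z_0=0$. Copy $i$ reads the bits $\mathbf 1\{X_t=i\}$. Surplus samples are ignored. By Lemma 1(a) and the maximality of $J$, the risk is at most $3d\varepsilon^2=O(1/n+S^{-2/d})$. ∎

### 8.5 Proof of Lemma 4

By exchanging zeros and ones, assume $p\le\frac12$. Put $\rho=p/(1-p)$ and $H=4pL/\Delta$. Then $p\le\rho\le\min(2p,1)$ and $H\ge4$.

**The positions.** Let $y_0=H$ and $y_1=H-\rho$. For $i\ge1$, let $u_i$ be the largest $u\in(0,1]$ such that
$$y_i+u\in\{y_1,\dots,y_{i-1}\}\cup[H,\infty),$$
and put $y_{i+1}=y_i-\rho u_i$. Each gap $y_{i-1}-y_i$ is at most $\rho\le1$, so it is an admissible value of $u$. Thus $u_i$ exists, and $u_i\ge y_{i-1}-y_i$.

We claim that $u_i\ge\frac13$. Suppose that $u_i<1$. Then $y_i+u_i=y_k$ for some $1\le k<i$, and maximality gives $y_{k-1}>y_i+1$. Also $\rho u_k=y_k-y_{k+1}\le u_i$. Hence
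$$1-u_i<y_{k-1}-y_k\le\min(\rho,u_k)\le\min(\rho,u_i/\rho).$$
This gives $u_i>\frac12$ if $\rho\le\frac12$, and $u_i>\frac13$ otherwise.

**The machine.** The non-halting states are the $y_i$ in $(-H,H)$. They are at least $p/3$ apart, so there are $O(H/p)=O(L/\Delta)$ of them. The machine starts at one in $[-1,1]$. From $y_i$, it moves to $y_i+u_i$ on a one and to $y_{i+1}$ on a zero. It says "up" on reaching $[H,\infty)$ and "down" on reaching $(-\infty,-H]$. On reading the bit $X$, its increment is $u_i\xi$, where
$$\xi=\frac{X-p}{1-p}\in\{1,-\rho\}.$$

**Part (a).** Let $\lambda=\Delta/(4p)\le\frac14$. At $\mu=p\pm\Delta$, we have $\pm\mathbb E\xi\ge\Delta$ and $\mathbb E\xi^2\le\mu+\rho^2\le4p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\mp\lambda\xi}\le1-\lambda\Delta+4p\lambda^2=1.$$
By monotonicity, this remains true when $\mu$ moves further from $p$. Jensen's inequality gives $\mathbb Ee^{\mp\lambda u\xi}\le1$ for all $u\in[0,1]$. Thus $e^{\mp\lambda y}$ is a supermartingale along the walk $y$. The wrong exit has probability at most $e^{\lambda-\lambda H}\le2e^{-L}$.

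**Part (b).** Every increment has absolute value at least $p/3$. If $\mu\ge p$, the drift is nonnegative, so $(y+H)^2$ gains at least $p^2/9$ per step in expectation. It never exceeds $(2H+1)^2$. The expected time is therefore at most $9(2H+1)^2/p^2=O(L^2/\Delta^2)$. If $\mu<p$, use $(H-y)^2$ instead. ∎

### 8.6 Proof of Lemma 5

We have $c_l\in2^{-l}\mathbb Z\cap[0,1]$. Every threshold used in round $l$ lies in $[\Delta,1-\Delta]$, so Lemma 4 applies. A state records $l$, the center $c_l$, which comparator is running, and that comparator's state. The total number of states is
$$O\Big(2^k+\sum_{l<k}2^l\cdot L_l2^l\Big)=O((L+1)4^k).$$

Suppose that $|c_l-\mu|\le4\Delta=2^{-l}$ and that round $l$ has no error. In the three cases of the algorithm we have, respectively, $\mu>c_l$, $\mu<c_l$, and $|\mu-c_l|\le2\Delta$. In each case $|c_{l+1}-\mu|\le2\Delta$. This proves the invariant by induction. The probability of any error is at most $\sum_{i\ge1}4e^{-L-2i}\le e^{-L}$.

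Finally, $L_i\le(1+l-i)L_l$ for $i\le l$. By Lemma 4(b), the expected time until round $l$ is complete is $O(\sum_{i\le l}L_i^24^i)=O(L_l^24^l)$. ∎

### 8.7 Proof of Theorem 6

It suffices to treat $\varepsilon=2^{-J}$ with $J$ larger than a constant.

**The case $d=1$.** Run Algorithm 3 with $k=J$ and $L=0$. Every state outputs its current center, and the final states are absorbing. There are $O(4^J)$ states.

Fix $t\ge4^J$. Let $l$ be the first round that has erred or is incomplete at time $t$, with $l=J$ if there is none. Then $|c_l-\mu|\le2^{-l}$, and all later centers are within $2^{-l}$ of $c_l$. So the squared error is at most $4\cdot4^{-l}$. For $i\ge1$, Lemmas 4 and 5 and inequality (1) give
$$\Pr(l=J-i)\le4e^{-2i}+2\cdot2^{-c4^i/i^2}$$
with an absolute constant $c>0$. Since $e^2>4$, these bounds remain summable after multiplication by $4^i$. The risk is therefore $O(4^{-J})$.

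**The case $d\ge2$.** Run Algorithm 1 for each coordinate, with $b=0$ and $Z_0=0$. At each level, probe the $d$ coordinates one after another on fresh samples. A state records the level $j$, the current coordinate, the residues of all coordinates, and the state of the current probe. The residues take at most $2^{(j+1)d}$ values. After level $J$, the machine enters one of $O(2^{Jd})$ absorbing states, which outputs the estimate. All other states output $0$.

By Lemma 1(a), the risk at time $t$ is at most
$$3d\,4^{-J}+\Pr(\text{the machine has not finished by time }t).$$
It remains to choose probes that meet the state bound and finish within $O(4^J)$ steps, except with probability $O(4^{-J})$. Let $j_0=\lceil\log_2J\rceil$.

*Levels $j\ge j_0$.* Use Algorithm 3 with $k=J-j+3$ and $L=3(j+1)$. Its accuracy is $h_j/8$, and its failure probability is at most $e^{-3(j+1)}\le16^{-j}/3$. It has $O((j+1)4^{J-j})$ states. Its expected running time from any state is $O((j+1)^24^{J-j})$. The number of states in these levels is
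$$O\Big(\sum_{j\le J}2^{jd}(j+1)4^{J-j}\Big)=\begin{cases}O(J^24^J),&d=2,\\O(J2^{Jd}),&d\ge3.\end{cases}$$
From any of these states, the expected time to finish is $O(j_0^24^{J-j_0})=O(4^J/J)$. By (1), these levels finish within $O(4^J)$ steps except with probability $4^{-J}$.

*Levels $j<j_0$ when $d\ge3$.* Use the counting probe, and store its step number in the state. It has $m_jM_j=O((j+1)^28^{J-j})$ states. Since $8^{J-j}\le2^{d(J-j)}$, these levels have $O(j_0^32^{Jd})=O(J2^{Jd})$ states in total. They take exactly $d\sum_{j<j_0}m_j=O(4^J)$ steps.

*Levels $j<j_0$ when $d=2$.* Use Algorithm 3 with $k=J-j+3$ and $L=3(j+1)$, together with a randomized timer. By (1), there is an even integer $T_j=\Theta((j+1)^34^{J-j})$ such that the search lasts more than $T_j/2$ steps with probability at most $16^{-j}/3$.

Put $\kappa=24J$. For large $J$ we have $\kappa\le T_j$. The timer starts at $0$ and increases by one with probability $\kappa/T_j$ at each step. If it reaches $\kappa$ before the search ends, the probe stops and returns $0$.

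By Chernoff's bounds, the timer expires within $T_j/2$ steps with probability at most $e^{-\kappa/6}\le16^{-j}/3$. It fails to expire within $2T_j$ steps with probability at most $e^{-\kappa/4}=e^{-6J}$. The three sources of failure sum to at most $16^{-j}$, so this is a level-$j$ probe. These levels take $O(\sum_jT_j)=O(4^J)$ steps, except with probability at most $2j_0e^{-6J}=O(4^{-J})$. Their number of states is
$$O\Big(\kappa\sum_{j<j_0}4^j(j+1)4^{J-j}\Big)=O(Jj_0^24^J)=O(J^24^J).\qquad∎$$

### 8.8 Proof of Lemma 7

Put $\Gamma=e^{4d\|\theta-z\|}$. On $Q$ we have $\theta_0\ge\frac12$ and $\theta_x\ge\frac1{4d}$ for $x\ge1$. Hence $\theta_x/z_x\in[\Gamma^{-1},\Gamma]$ for every letter $x$. Each entry of $A_\theta$ is therefore within a factor $\Gamma$ of the corresponding entry of $A_z$.

Let $G_\theta=(\mathrm{Id}-\beta A_\theta|_{U\times U})^{-1}$. Restricting the identity $\pi_\theta=(1-\beta)\nu+\beta\pi_\theta A_\theta$ to $U$ gives
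$$\pi_\theta(V)=\sum_{u\in U,\ v\in V}\Big((1-\beta)\nu(u)+\beta\sum_{s\notin U}\pi_\theta(s)A_\theta(s,u)\Big)G_\theta(u,v).\tag{3}$$

Fix $u\in U$, and consider the following chain on $U\cup\{\dagger\}$. From $w\in U$, it moves to $w'\in U$ with probability $\beta A_\theta(w,w')$ and to $\dagger$ with probability $1-\beta+\beta\sum_{s\notin U}A_\theta(w,s)$. From $\dagger$, it moves to $u$. Each of these probabilities is within a factor $\Gamma$ of its value at $z$.

The states reachable from $\dagger$ form an irreducible class that does not depend on $\theta\in Q$. The entry $G_\theta(u,v)$ is the expected number of visits to $v$ between successive visits to $\dagger$. It is zero if $v$ is outside the class. Otherwise, it is the ratio of the stationary probabilities of $v$ and $\dagger$. Every spanning tree of the class has at most $|U|$ edges. By the tree theorem, $G_\theta(u,v)$ is within a factor $\Gamma^{2|U|}$ of $G_z(u,v)$.

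Define $F(\theta)$ by replacing $A_\theta$ and $G_\theta$ in (3) with $A_z$ and $G_z$, leaving $\pi_\theta(s)$ unchanged. All terms are nonnegative, and each changes by a factor of at most $\Gamma^{2|U|+1}=e^{\lambda\|\theta-z\|}$. ∎

### 8.9 Proof of Theorem 8

The loss of a fixed machine is bounded. We can therefore choose $\beta$ so close to $1$ that
$$\sum_s\pi_\theta(s)\|g(s)-\theta\|^2\le\varepsilon^2\qquad\text{for all }\theta\in Q.\tag{4}$$
For small $\varepsilon$, partition $Q$ into $N=\Theta(\varepsilon^{-d})$ congruent cubic cells of side $\ell\in[8\varepsilon,16\varepsilon]$. Write $\langle\cdot\rangle$ for the average over $\theta$ uniform in $Q$. For a cell $C$ with center $z$, let $V_C=\{s:g(s)\in C\}$, and put
$$\alpha_C=\big\langle\mathbf 1_C(\theta)\,\pi_\theta(V_C)\big\rangle,\qquad
\gamma_C=\big\langle(1+\|\theta-z\|^2/\ell^2)\,\pi_\theta(V_C)\big\rangle .$$

**Step 1: many cells have $\gamma_C=O(\alpha_C)$.** Suppose that $\theta$ lies in the concentric subcube of $C$ with side $\ell/2$. Any output outside $C$ then has error at least $\ell/4\ge2\varepsilon$. By (4), $\pi_\theta(V_C)\ge\frac34$. Thus
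$$\alpha_C\ge2^{-d-1}/N.$$

For $s\in V_C$, we have $\|\theta-z\|^2\le2\|\theta-g(s)\|^2+d\ell^2/2$. The sets $V_C$ are disjoint, so (4) gives $\sum_C\gamma_C\le d+2$. At least half of the cells therefore have $\gamma_C\le2(d+2)/N$. Call these cells *typical*. They satisfy
$$\gamma_C\le D\alpha_C,\qquad\text{where } D=2^{d+2}(d+2).\tag{5}$$

**Step 2: assigning states to cells.** Let $\eta=1/(2(2+\sqrt d)D)$. Take $\varepsilon_0$ small enough that $1/N\le\eta$. Let $U_C$ consist of $V_C$ and all states $s$ with
$$\langle\mathbf 1_C(\theta)\,\pi_\theta(s)\rangle>\eta\,\langle\pi_\theta(s)\rangle .$$
A state satisfies this inequality for at most $1/\eta$ cells. Hence
$$\sum_C|U_C|\le(1+1/\eta)S.\tag{6}$$

**Step 3: every typical cell has many states.** Let $C$ be typical, with center $z$. Suppose, for a contradiction, that
$$\lambda=4d(2|U_C|+1)\le\ln(1/\ell).$$
By convexity, for $x\in[0,1]$,
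$$e^{\lambda x}\le\ell^{-x}\le1+x/\ell\le2(1+x^2/\ell^2).\tag{7}$$
The diameter of $Q$ is less than $1$, so (7) applies to $x=\|\theta-z\|$. For $\theta\in C$, it gives $e^{\lambda x}\le1+\sqrt d/2$.

Let $F$ be given by Lemma 7 for $V_C\subseteq U_C$. It is a nonnegative combination of the constant function and the functions $\pi_\theta(s)$ with $s\notin U_C$. Each of these has at most a fraction $\eta$ of its integral in $C$. Hence $\langle\mathbf 1_CF\rangle\le\eta\langle F\rangle$. Using both inequalities of Lemma 7, and then (7) and (5), we obtain
$$\begin{aligned}
\alpha_C&\le(1+\sqrt d/2)\,\langle\mathbf 1_CF\rangle\\
&\le(1+\sqrt d/2)\,\eta\,\big\langle e^{\lambda\|\theta-z\|}\pi_\theta(V_C)\big\rangle\\
&\le(2+\sqrt d)\,\eta\,\gamma_C\ \le\ \alpha_C/2 .
\end{aligned}$$
This contradicts $\alpha_C>0$.

Thus, for small $\varepsilon_0$, every typical cell has $|U_C|=\Omega(\ln(1/\varepsilon))$. There are at least $N/2$ typical cells, so (6) proves the theorem. ∎

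### 8.10 Proof of Corollary 1

For the upper bounds, apply Theorem 6 with $\varepsilon^2$ equal to a sufficiently large constant times the claimed rate. If this makes $\varepsilon>\frac12$, use a constant output.

The lower bound $\Omega(1/n)$ is in Proposition 1, and $\Omega(1/S)$ for $d=1$ is the Leighton–Rivest bound. For $d\ge2$, take any clock-free $S$-state machine, and write its worst-case risk over $\theta$ and $t\ge n$ as $\varepsilon^2/2$. If $\varepsilon>\min(\varepsilon_0,S^{-1/(2d)})$, then $\varepsilon^d=\Omega(\log S/S)$ directly. Otherwise, Theorem 8 gives
$$\varepsilon^d\ge\frac{c\ln(1/\varepsilon)}S\ge\frac{c\ln S}{2dS}.\qquad∎$$

### 8.11 Proof of Lemma 9

Let $\mu=\mathbb EY_1$. Let $q$ be a large power of two, and let $n$ be large in terms of $q$. Choose $b\le J$ so that
$$2^b=q^3,\qquad \frac1{2q\sqrt n}<\varepsilon=2^{-J}\le\frac1{q\sqrt n}.$$
By Lemma 2, unwrapping from level $b$ needs $n_2=O(n\log q/q)$ samples. Let $n_1$ be the largest multiple of $1/\varepsilon$ that is at most $n-n_2$. Then $n-n_1=O(n\log q/q)$, and in particular $n_1\ge n/2$.

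For $t\le n_1$, round $qY_t$ randomly and without bias to an adjacent integer. Let $W$ be the sum of these integers, and put
$$Z_b=\varepsilon\left\lfloor\frac W{qn_1\varepsilon}\right\rfloor\in[0,1].$$
The number $qn_1\varepsilon$ is an integer and is at most $\sqrt n$. The machine keeps $W$ modulo $2^bqn_1\varepsilon$. This takes at most $q^3\sqrt n$ states and determines $Z_b\bmod h_b$. The machine then rounds the remaining samples without bias to bits and runs Algorithm 1, using $O(q\sqrt n)$ states.

We have $\mathbb E(\bar Y_{n_1}-\bar Y_n)^2=\operatorname{Var}(Y_1)(1/n_1-1/n)$. Hence
$$\|Z_b-\bar Y_n\|_{L^2}\le\varepsilon+\frac1{2q\sqrt{n_1}}+\frac12\sqrt{\frac1{n_1}-\frac1n}=O\Big(\sqrt{\frac{\log q}{qn}}\Big).$$
It follows that $\|Z_b-\mu\|_{L^2}=O(n^{-1/2})$, while $h_b/4\ge q^2/(8\sqrt n)$. By Chebyshev's inequality and Lemma 1(b), the output equals $Z_b$ except with probability $O(q^{-4})$. Therefore
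$$\Pr\big(|\hat\mu-\bar Y_n|>\eta/\sqrt n\big)=O\Big(q^{-4}+\frac{\log q}{q\eta^2}\Big),$$
with an absolute implicit constant. Choose $q$ large in terms of $\eta$. ∎

### 8.12 Proof of Theorem 10

**(i) implies (ii).** Let $K_n(\theta)$ be the number of output values within distance $n^{-1/2}$ of $\theta$. Fix any $k$ disjoint nonempty open subsets of the unit ball. Each has positive probability under the Gaussian limit. For large $n$, each must therefore contain a possible value of $\sqrt n(\hat\theta_n-\theta)$. So $K_n(\theta)\to\infty$ for every $\theta\in\Theta$. By Fatou's lemma, $\int_\Theta K_n\to\infty$. This integral is $O(S_nn^{-d/2})$, which proves (ii).

**(ii) implies (i).** Let $\varphi_\theta=2I_\theta^{-1}\dot r_\theta/r_\theta$ on $\{r_\theta>0\}$, and let it be zero elsewhere. Nonnegativity of the functions $r_\theta$ implies that $\dot r_\theta=0$ almost everywhere on $\{r_\theta=0\}$. Under $p_\theta$, the function $\varphi_\theta$ has mean zero and covariance $I_\theta^{-1}$. Thus
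$$\Lambda_n=n^{-1/2}\sum_{t\le n}\varphi_\theta(X_t)\Rightarrow N(0,I_\theta^{-1}),$$
and $\mathbb E_\theta\|\Lambda_n\|^2$ is bounded uniformly over $\Theta$. Fix $\eta\in(0,\frac12)$.

*Local statistics.* For a bounded $\mathbb R^d$-valued function $\psi$, the mean $\mu(\theta)=\int\psi r_\theta^2$ has the continuous Jacobian $2\int\psi r_\theta\dot r_\theta^\top$. Moreover,
$$\mathbb E_\theta\|\psi-\mu(\theta)-\varphi_\theta\|^2=\big\|(\psi-\mu(\theta))r_\theta-2I_\theta^{-1}\dot r_\theta\big\|_{L^2}^2$$
is continuous in $\theta$. Fix $z\in\Theta$, and take $\psi=\varphi_z\mathbf 1\{\|\varphi_z\|\le M\}$. As $M\to\infty$, the Jacobian at $z$ tends to the identity and the displayed quantity at $z$ tends to zero. So there are a bounded function $\psi_z$, with mean $\mu_z(\theta)$, and a closed ball $B_z$ centered at $z$ on which
$$\|\nabla\mu_z(\theta)-\mathrm{Id}\|_{\rm op}\le\eta,\qquad\mathbb E_\theta\|\psi_z-\mu_z(\theta)-\varphi_\theta\|^2\le\eta^2.\tag{8}$$
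Choose finitely many of these balls so that the concentric balls of half the radius cover $\Theta$. Let $\delta$ be the smallest of the half radii.

*The pilot.* The set of pairs in $\Theta^2$ at distance at least $\delta$ is compact. By identifiability and continuity, there are finitely many events and a number $\gamma>0$ such that every such pair differs by at least $\gamma$ in the probability of one of the events.

Count these events on the first $n_0$ samples, and choose a point of $\Theta$ whose probabilities are closest to the frequencies in the maximum norm. For a sufficiently large constant $n_0$, this point is within $\delta$ of $\theta$ with probability at least $1-\eta$, uniformly over $\Theta$. Select a center $z$ whose half-radius ball contains the point. Then $\theta\in B_z$ with probability at least $1-\eta$. This phase uses a number of states independent of $n$, and only $z$ is retained.

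*The estimate.* Let $\bar\psi$ be the average of $\psi_z$ over the remaining samples. Apply Lemma 9 in parallel to the rescaled coordinates of $\psi_z$. With $O_\eta(n^{d/2})$ states, we obtain $\hat\mu$ such that $\|\hat\mu-\bar\psi\|\le\eta/\sqrt n$ with probability at least $1-\eta$.

By (8), the map $e(\theta)=\mu_z(\theta)-\theta$ is $\eta$-Lipschitz on $B_z$. Extend it to $\mathbb R^d$ by composing with the projection onto $B_z$. The contraction principle gives a unique solution of $\hat\theta_n+e(\hat\theta_n)=\hat\mu$, and the machine outputs this solution. When $\theta\in B_z$,
$$\|(\hat\theta_n-\theta)-(\hat\mu-\mu_z(\theta))\|\le2\eta\,\|\hat\mu-\mu_z(\theta)\|.$$
Also, by (8), the variable $\sqrt n(\bar\psi-\mu_z(\theta))-\Lambda_n$, restricted to the event $\theta\in B_z$, has $L^2$ norm at most $\eta+o(1)$, uniformly in $\theta$. Combining these bounds gives
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\min\big\{1,\|\sqrt n(\hat\theta_n-\theta)-\Lambda_n\|\big\}\le C\eta,$$
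where $C$ depends only on the model.

Under (ii), the machine for each fixed $\eta$ has at most $S_n$ states for all large $n$. Let $\eta$ tend to zero sufficiently slowly with $n$. Then $\sqrt n(\hat\theta_n-\theta)-\Lambda_n\to0$ in probability for every $\theta\in\Theta$, and Slutsky's lemma gives (i). ∎
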